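# On the Number of Rounds in Learning Multicategory Classification with Sample Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the learner of an $M$-category classifier may name the pattern class from which each of its $m$ training examples is drawn. An on-line algorithm revises these choices as the examples arrive. We ask by what factor the loss grows if the examples must instead be ordered in $r$ batches. For problems with zero Bayes loss we determine the worst-case factor up to absolute constants, for all $M$ and $r$. If the output must belong to the given classifier class, the factor is $\max\{1,M/r\}$. If the output is unrestricted and an additive loss of order $M/m$ is allowed for, the factor is $M^{1/2^{r-1}}$. Matching the best on-line algorithm therefore takes order $M$ rounds in the first case and $\log_2\log_2M\pm O(1)$ rounds in the second. The upper bounds apply to any on-line algorithm and preserve its guarantee for each target separately. We also show that the additive allowance cannot be removed.

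*Key words:* Multicategory classification, Sample queries, Active class selection, Rounds of adaptivity, Proper learning

## 1 Statement of the Problem

We work in the sample-query model of Ratsaby [1998, 2003]. There are $M\ge2$ pattern classes, indexed by $[M]=\{1,\dots,M\}$, with known *a priori* probabilities $p_i$. Patterns lie in a set $X$, taken countable to avoid questions of measurability. A *source* is a list $P=(P_1,\dots,P_M)$ of unknown class-conditional distributions. The loss of a classifier $c:X\to[M]$ is

$$L(c)=\sum_{i=1}^Mp_iL_i(c),\qquad L_i(c)=P_i\{x:c(x)\ne i\}.$$

A source *fits* a target classifier $h$ if $L_i(h)=0$ for every $i$. We consider only such sources, so the Bayes loss is zero.

A *query* names a class $i$ and returns an independent draw from $P_i$. An $m$-query algorithm may be randomized, makes at most $m$ queries, and outputs a classifier. It has *$r$ rounds* if its queries form at most $r$ batches, each chosen from the answers to the earlier batches. The risk of an algorithm $A$ at $h$ is

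$$R(A,h)=\sup_{P\text{ fits }h}\mathrm E\,L(\text{output of }A).$$

For a class $\mathcal H$ of targets, let $R(m)$ be the infimum of $\sup_{h\in\mathcal H}R(A,h)$ over all $m$-query algorithms. Let $R_r(m)$ be the infimum over those with $r$ rounds. An algorithm is *proper* if its output always lies in $\mathcal H$. The corresponding infima over proper algorithms are denoted by $R^\circ(m)$ and $R_r^\circ(m)$.

For a probability vector $q$, a *$q$-example* is a pair $(x,y)$ obtained by drawing $y$ from $q$ and querying class $y$. A $p$-example is called *passive*. We put $q(B)=\sum_{i\in B}q_i$ and write $\delta_a$ for the point mass at $a$. The symbol *const* stands for a positive absolute constant, and $\asymp$ for equality up to such constants.

## 2 Learning from Batches of Queries

Ratsaby [2003] represents a classifier by $M$ boolean components and calls it *well-defined* if they partition the pattern space. The subsample proportions that minimize his loss bound depend on the unknown complexities of these components, so they cannot be computed in advance. His Algorithm SQ alternates between selecting a well-defined classifier and querying a constant number of further examples. It is proper, and its number of rounds is proportional to $m$.

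Each round requires retraining and a new order for data. This suggests the following.

**Question:** How many rounds does sample querying need? In particular, how much larger than $R(m)$ can $R_r(m)$ be, and does the answer change if the learner must be proper?

The choice of classes has also been studied under the name *active class selection*. Lomasky et al. [2007] proposed batch heuristics for it, one of which favors the classes with low accuracy. We know of no earlier bounds on the number of rounds in this model.

The closest work is that of Haghtalab, Montasser & Qiao [2025], who minimize the largest error over $k$ distributions for a binary class of VC dimension $d$. In the realizable case they show that $r$ rounds multiply the term $d$ of the sample complexity by between $k^{1/r}$ and $k^{2/r}$, up to logarithmic factors. Our objective is the weighted loss, and our benchmark is the best on-line algorithm for the class at hand, which may do far better than a dimension bound indicates. We obtain the exact exponent with no logarithmic factors. Rounds have also been studied for Neyman allocation [Zhao, 2023] and for bandits [Perchet et al., 2016; Gao et al., 2019], where the number needed is doubly logarithmic in the horizon. Here it does not grow with $m$ at all.

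In passive learning with finitely many classes, properness costs at most logarithmic factors in the sample size, cf. Daniely et al. [2015] and Bousquet et al. [2020]. We show that its cost in rounds is doubly exponential.

## 3 Simulation as a means of saving rounds

### 3.1 Motivation

Informally, an on-line algorithm may sample one class heavily, discover from it which class to sample next, and continue through a long chain of classes. A batch learner that tries to reproduce this run needs a round for each link. We show that a proper learner can be forced to do so.

An unrestricted learner has another option. It can run the on-line algorithm on the examples it already holds, reusing them when they run out. The resulting classifier is reliable on the classes whose examples did not run out, and an older classifier can be used for the others. We show that one such step reduces the excess factor in the loss to its square root.

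### 3.2 Proper Learners

**Lemma 1** *Let $A$ be an $m$-query algorithm, let $3M\le n\le m$, and let $r\ge1$. There is an $n$-query, $r$-round algorithm $A'$, whose output is always an output of $A$, such that for every $h$*

$$R(A',h)\le24\,\frac mn\,\max\{1,M/r\}\,R(A,h).$$

The proof is in Section 4.1. The next theorem shows that this simple bound is the best possible.

**Theorem 1** *(a) For every $\mathcal H$, $p$, $r$ and $m\ge3M$,*

$$R_r^\circ(m)\le24\max\{1,M/r\}\,R^\circ(m).$$

*(b) Let $M>128r$ and let $p$ be uniform. There is a finite class $\mathcal H$ such that for all $m\ge M^3$*

$$R^\circ(m)\le const\,\frac{rM}m,\qquad R_1(m)\le const\,\frac{rM}m,\qquad R_r^\circ(m)\ge const\,\frac{M^2}m.$$

Part (a) is Lemma 1 with $n=m$. Part (b) is proved in Section A.

**Remark 1** The class in (b) consists of exactly the well-defined members of a product of $M$ boolean classes. It is therefore of the kind over which Algorithm SQ selects. On this class, one round of an unrestricted learner attains a loss that a proper learner can attain on-line but misses by a factor of order $M/r$ in $r$ rounds.

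### 3.3 A Batched Learning Algorithm

Fix an $m$-query algorithm $A$ and one example $a_i$ of each class, called its *anchor*. Given a list $T$ of labeled examples, let $T_i$ be its part from class $i$.

**Procedure Simulate$(T,q,\lambda)$**

1. Put $w_i=\lambda mq_i$. Let $P_i^T$ be the distribution that gives weight $w_i$ to $a_i$ and weight $1$ to each entry of $T_i$, normalized. If $q_i=0$, let $P_i^T=\delta_{a_i}$.
2. Run $A$ on the source $P^T$. Let $g$ be its output and $N_i$ its number of queries to class $i$.
3. Return $g$ and the set $B=\{i:N_i+|T_i|+1>w_i\}$ of *exhausted* classes.

The procedure makes no real queries.

**Lemma 2** *Let the source fit $h$, let $n,M\le m$, and let $T$ consist of $n$ independent $q$-examples. Then $q(B)\le3/\lambda$ always, and*

$$\mathrm E\sum_{i\notin B}p_iL_i(g)\le\frac{6\lambda m}{n+1}\,R(A,h).$$

The learner cannot choose $B$, but it can choose the measure $q$ in which $B$ is small. This leads to the following rule.

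**Principle 1** *Query each class in proportion to how often it occurs in an error of the current classifier, either as the true label or as the predicted label.*

**Learning Algorithm BQ (Batched Queries)**

**Given:** An $m$-query algorithm $A$ with $m\ge12M$, and a number of rounds $r\le1+\lceil\log_2\log_2M\rceil$.

**Let:** $n_1=\lfloor m/4\rfloor$, and $n_t=\lfloor2^{t-r}m/8\rfloor$ for $2\le t\le r$.

**Round 1:** Run the one-round algorithm of Lemma 1 with budget $n_1$. This gives a classifier $c_1$ and an anchor for each class. In the same round draw $2(n_2+\dots+n_r)$ passive examples and set them aside.

**Round $t=2,\dots,r$:** $c_t:=\mathrm{Improve}(c_{t-1},n_t)$.

**Output:** $c_r$.

**Procedure Improve$(c,n)$**

1. Take $n$ unused passive examples. Let $K_i$ count those with $c(x)\ne y$ and $i\in\{y,c(x)\}$. Put $q_i=(K_i+1)/K$, where $K=\sum_j(K_j+1)$.
2. In one round, draw a list $T$ of $n$ independent $q$-examples.
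3. For each $\lambda=1,2,4,\dots$ not exceeding $2\sqrt m$, compute $(g,B)=\mathrm{Simulate}(T,q,\lambda)$ and put
$$c_\lambda(x)=\begin{cases}c(x)&\text{if }c(x)\in B,\\ g(x)&\text{otherwise.}\end{cases}$$
4. Take $n$ more unused passive examples, and let $Z_\lambda$ be the number of errors of $c_\lambda$ on them. Return a $c_\lambda$ that minimizes $Z_\lambda+\lambda$.

**Lemma 3** *Let the source fit $h$, let $1\le n\le m$ and $M\le m$, and put $\eta=(mR(A,h)+M)/n$. The output $c'$ of* Improve$(c,n)$ *satisfies*

$$\mathrm E\,L(c')\le54\sqrt{\eta L(c)}+15\eta.$$

Lemmas 2 and 3 are proved in Section 4.2. They give the first half of our main result.

**Theorem 2** *(a) For every $m$-query algorithm $A$ and every $r$, there is an $m$-query, $r$-round algorithm $A'$ such that for every $h$*

$$R(A',h)\le const\;M^{1/2^{r-1}}\Big(R(A,h)+\frac Mm\Big).$$

*(b) Let $M^{1/2^{r-1}}\ge16$, let $m\ge M^3$, and let $p$ be uniform. There is a finite class $\mathcal H$ with*

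$$R(m)\le const\,\frac Mm,\qquad R_r(m)\ge\frac12\,M^{1/2^{r-1}}\,\frac Mm.$$

Part (a) is proved in Section 4.3 and part (b) in Section B.

**Corollary 1** *For all $M\ge2$ and $r\ge1$,*

$$\sup_{\mathcal H,p,m}\frac{R_r^\circ(m)+M/m}{R^\circ(m)+M/m}\asymp\max\Big\{1,\frac Mr\Big\},\qquad\sup_{\mathcal H,p,m}\frac{R_r(m)+M/m}{R(m)+M/m}\asymp M^{1/2^{r-1}}.$$

This follows from the two theorems, since both ratios are always at least $1$ and are at most $4$ when $m<3M$.

**Remark 2** The conversions use $A$ only as a subroutine and need no knowledge of $\mathcal H$ or of $R(A,h)$. If $A$ adapts to an unknown complexity of the target, then so does $A'$.

The term $M/m$ plays no part in Theorem 1(a). In Theorem 2(a) it cannot be deleted.

**Theorem 3** *(a) For every $m$-query algorithm $A$ with $m\ge3M$ and every $r$, there is an $m$-query, $r$-round algorithm $A'$ with $R(A',h)\le72\,r^2M^{2/r}R(A,h)$ for every $h$.*

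*(b) For all sufficiently large $M$ and uniform $p$, there is a finite class $\mathcal H$ such that for all $r$ and all $m\ge M$*

$$R(m)\le const\,\frac{\ln M}m,\qquad R_r(m)\ge\frac{r\,(M^{1/(3r)}-1)}{8m}.$$

The proofs are in Sections 4.3 and C. Thus a bounded ratio $R_r(m)/R(m)$ can require order $\log M$ rounds, and that many rounds give a ratio $O(\log^2M)$.

## 4 Technical Results

### 4.1 Reproducing the run

PROOF OF LEMMA 1. We dilute each distribution by a heavy known point, a device familiar from the lower bound of Ehrenfeucht et al. [1989]. Put

$$b=\lfloor n/(3M)\rfloor\ge n/(6M),\qquad z=b\min\{r,M\},\qquad\theta=z/(2m).$$

Toss $m$ independent coins with probability $\theta$ of heads, conditioned on there being at most $z$ heads. By Markov's inequality the conditioning event has probability at least $1/2$.

In round 1, draw from each class an anchor $a_i$ and a stock of $b$ further examples. Then run $A$. Suppose its $t$-th query names class $i$. If the $t$-th coin is tails, answer $a_i$. Otherwise answer with an unused example from the stock of class $i$. If that stock is empty, first spend a round on $b$ more examples of class $i$.

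There are fewer than $z/b\le r$ refills, so there are at most $r$ rounds. The number of queries is at most $M+Mb+z\le n$.

With unconditioned coins and given the anchors, $A$ faces the source $\theta P_i+(1-\theta)\delta_{a_i}$. This source fits $h$, and its loss function is at least $\theta L$. Hence the output has expected loss at most $R(A,h)/\theta$. Conditioning at most doubles this bound, and $2/\theta\le24(m/n)\max\{1,M/r\}$. □

### 4.2 Replacing the run by a simulation

PROOF OF LEMMA 2. By the definition of $B$ we have $\lambda m\,q(B)\le m+n+M\le3m$.

For the second statement we use leave-one-out symmetry [Haussler et al., 1994]. Running a learner on an empirical distribution to obtain a leave-one-out bound is a known device, cf. Daniely & Shalev-Shwartz [2014]. Here it must be applied one class at a time.

Let $S$ be $T$ together with one more $q$-example $(x,y)$, and let $g^S$ be the output of $A$ on $P^S$. This source fits $h$. An entry of $S$ from class $i$ that $g^S$ misclassifies contributes $p_i/(w_i+|S_i|)$ to the loss under $P^S$. The $n+1$ entries are exchangeable, so

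$$R(A,h)\ge(n+1)\,\mathrm E\big[p_y\,\beta\,1_{\{g^S(x)\ne y\}}\big],\qquad\beta=\frac1{w_y+|T_y|+1}.\tag{1}$$

Fix $T$, $(x,y)$ and the random bits of $A$. We have $P_y^S\ge(1-\beta)P_y^T$ pointwise, and $P_i^S=P_i^T$ for $i\ne y$. Hence a run of $A$ with $N_y$ queries to class $y$ is at least $(1-\beta)^{N_y}$ times as likely under $P^S$ as under $P^T$.

For a run with $y\notin B$ we have $\beta\ge1/(2w_y)$ and

$$(1-\beta)^{N_y}\ge\Big(1-\frac1{w_y+1}\Big)^{w_y}\ge\frac1e.$$

Keeping only these runs in (1) gives

$$R(A,h)\ge\frac{n+1}{2e}\,\mathrm E\Big[\frac{p_y}{w_y}1_{\{y\notin B,\ g(x)\ne y\}}\Big]=\frac{n+1}{2e\lambda m}\,\mathrm E\sum_{i\notin B}p_iL_i(g).$$

The equality holds because $(x,y)$ is independent of $(g,B)$ and $w_i=\lambda mq_i$. □

PROOF OF LEMMA 3. Let $\gamma_i$ be the probability that a passive example has $c(x)\ne y$ and $i\in\{y,c(x)\}$. Then $\sum_i\gamma_i=2L(c)$ and $\mathrm EK=2nL(c)+M$.

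Fix $\lambda$ and suppose that $c_\lambda(x)\ne y$. There are three cases:

- If $c(x)\in B$, then $c$ errs and its predicted label is in $B$.
- If $c(x)\notin B$ and $y\in B$, then $c$ errs and the true label is in $B$.
- Otherwise $y\notin B$ and $g$ errs.

Therefore

$$L(c_\lambda)\le\sum_{i\in B}\gamma_i+\sum_{i\notin B}p_iL_i(g).\tag{2}$$

The count $K_i$ is binomial with mean $\mu_i=n\gamma_i$. For $\mu_i>0$ we have $(\mu_i-2K_i)_+\le(\mu_i-K_i)^2/\mu_i$, so $\mathrm E(\mu_i-2K_i)_+\le1$. By Lemma 2,

$$n\sum_{i\in B}\gamma_i\le2Kq(B)+\sum_i(\mu_i-2K_i)_+\le\frac{6K}\lambda+\sum_i(\mu_i-2K_i)_+.$$

Taking expectations in (2) and using Lemma 2 again,

$$\mathrm EL(c_\lambda)\le\frac{12L(c)}\lambda+\frac{7M}n+\frac{6\lambda m}nR(A,h)\le\frac{12L(c)}\lambda+7\lambda\eta.\tag{3}$$

Next consider step 4, and let $\hat\lambda$ be the selected value. Given the candidates, $Z_\lambda$ is binomial, so $\mathrm E\exp(nL(c_\lambda)/2-Z_\lambda)\le1$. Since $\sum_\lambda e^{-\lambda}<1$, Jensen's inequality gives

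$$\mathrm E\max_\lambda\big(nL(c_\lambda)/2-Z_\lambda-\lambda\big)\le0.$$

For every fixed $\lambda$ it follows that

$$\frac n2\,\mathrm EL(c')\le\mathrm E(Z_{\hat\lambda}+\hat\lambda)\le n\,\mathrm EL(c_\lambda)+\lambda.$$

Together with (3) and $2/n\le\eta$, this yields $\mathrm EL(c')\le24L(c)/\lambda+15\lambda\eta$.

Take the least $\lambda\in\{1,2,4,\dots\}$ with $\lambda\ge\sqrt{L(c)/\eta}$. It is among the candidates because $L(c)/\eta\le m$. It is also at most $1+2\sqrt{L(c)/\eta}$, which gives the lemma. □

### 4.3 The upper bounds

PROOF OF THEOREM 2(a). If $m<12M$ the claim follows from $L\le1$. For $r=1+\lceil\log_2\log_2M\rceil$ we have $M^{1/2^{r-1}}\le2$, so larger values of $r$ need no separate treatment. We may therefore use Algorithm BQ. It makes at most $n_1+3\sum_{t\ge2}n_t\le m$ queries.

Put

$$\epsilon=R(A,h)+M/m,\qquad\eta_t=2^{r-t+4}\epsilon,\qquad\xi_t=\mathrm EL(c_t)/\eta_t.$$

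Lemma 1 gives $\xi_1\le12M$. Since $2^{r-2}\le M$, we have $n_t\ge1$ and $n_t\ge2^{t-r}m/16$ for $t\ge2$. So the quantity $\eta$ in round $t$ is at most $\eta_t$. Lemma 3 and Jensen's inequality give

$$\xi_t\le54\sqrt{2\xi_{t-1}}+15\le77\sqrt{\xi_{t-1}}+15.$$

By induction $\xi_t\le10^4M^{1/2^{t-1}}$. Finally $\eta_r=16\epsilon$. □

PROOF OF THEOREM 3(a). For $r>M$ use Lemma 1. Otherwise put $n=\lfloor m/(2r)\rfloor$ and $\lambda=6M^{2/r}$, and draw the anchors in round 1. In round $t$ draw $n$ $q$-examples and compute $(g_t,B_t)$ by Simulate, with $q$ chosen as follows.

Call a pair of classes *covered* once some $B_t$ contains neither of them. Let $q$ be the distribution of a random member of a uniformly chosen uncovered pair. At most a fraction $2q(B_t)\le M^{-2/r}$ of the uncovered pairs meet $B_t$. Hence all pairs are covered within $r$ rounds, and we then stop.

At $x$, predict a class $i$ such that $g_t(x)=i$ for every $t$ with $i\notin B_t$, or predict arbitrarily if there is none. There is at most one such class, because every pair is covered. An error on class $i$ thus implies an error of some $g_t$ with $i\notin B_t$. By Lemma 2 the expected loss is at most $r\cdot6\lambda\cdot2r\,R(A,h)$. □

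## 5 Conclusions

For a known budget and zero Bayes loss, the number of rounds needed for sample querying depends only on the number of classes. A proper learner needs order $M$ rounds in the worst case. A learner that may combine classifiers needs about $\log_2\log_2M$, provided that a loss of order $M/m$ is acceptable. Both trade-offs are tight for every $r$.

The bounds of Theorem 3 do not match, and the exact exponent without the additive term remains open. So does the case of positive Bayes loss, where the errors of the current classifier no longer measure its excess loss.

## A Proof of Theorem 1(b)

In each of the lower bounds, class $i$ has a point $o_i$ that every target labels $i$. All other examples are called *informative*. The present construction embeds a pointer-chasing problem, cf. Nisan & Wigderson [1993], in the requirement that the output be proper.

Put $\kappa=M^2$, $d=20\kappa$ and $\ell=2r+2$. Let $b$ be the largest power of two with $b\ell<M$. Then $b\ge32$ and $b\ell\ge M/2$.

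**Claim 1** *There are a set of codewords $U\subseteq\{0,1\}^d$ and a map $\pi$ from $U$ onto $[b]$ with two properties. Distinct codewords differ in at least $\kappa$ places. For every $v\in[b]$, any $\kappa$ coordinates of a uniform element of $\pi^{-1}(v)$ are independent fair bits.*

PROOF. This is secret sharing by a linear code [Massey, 1993]. Let $N=d+\log_2b$. A Hamming ball of radius $N/10$ has at most $2^{0.47N}$ points. By a union bound, some linear code of length $N$ and dimension $\lfloor N/2\rfloor$ has both distance and dual distance above $N/10$. Delete the last $\log_2b$ coordinates, and let $\pi(u)$ be the deleted block. Both properties follow from $\kappa+\log_2b\le N/10$. □

**The class.** Arrange $b\ell$ of the classes other than $M$ in $\ell$ layers of $b$ classes each. Give each such class a region $X_i=\{i\}\times[d]\times\{0,1\}$. The *graph* of a codeword $u$ is $\Gamma_i(u)=\{(i,j,u_j):j\in[d]\}$. The union of two distinct graphs in $X_i$ has at least $d+\kappa$ points.

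For $Z\subseteq\bigcup_iX_i$ put $Z_i=Z\cap X_i$. Let $h_Z$ label $Z$ by $M$ and $X_i\setminus Z$ by $i$. The class $\mathcal H$ consists of those $h_Z$ that satisfy two conditions:

1. In each layer at most one $Z_i$ is nonempty.
2. The following *walk* can be carried out. It starts at the first class of layer 1. At the current class $i$, either $|Z_i|\ge d+\kappa$ and the walk stops, or $Z_i=\Gamma_i(u)$ for a codeword $u$. In the second case the walk moves to class number $\pi(u)$ of the next layer, or ends if there is no next layer.

In any partition assembled from cells of members of $\mathcal H$, the cell of class $M$ determines all the others. This justifies Remark 1.

**Upper bounds.** Query class $M$ $\lfloor m/2\rfloor$ times. Since $|Z|\le2d\ell$, the expected unseen mass of $Z$ is at most $4d\ell/m$. Labeling the seen points by $M$ and the rest of each $X_i$ by $i$ shows that $R_1(m)\le4d\ell/(Mm)$.

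A proper learner continues along the walk. At class $i$ it draws $n=\lfloor m/(2\ell)\rfloor$ examples and forms the set $W_i\supseteq Z_i$ of points of $X_i$ not among them.

- If $|W_i|\ge d+\kappa$, it puts $\hat Z_i=W_i$ and stops.
- Otherwise $Z_i$ is the only graph contained in $W_i$. The learner puts $\hat Z_i=Z_i$ and moves on.

For every class not visited, $\hat Z_i$ is the set of points of $X_i$ seen with label $M$. Since $\hat Z_i$ is nonempty only if $Z_i$ is, we have $h_{\hat Z}\in\mathcal H$.

Apart from class $M$, errors occur only on the class where the learner stops. That class lies on the target's walk, so a union bound shows that its error exceeds $s$ with probability at most $\ell4^de^{-ns}$. Its expected error is therefore at most $2d/n\le8d\ell/m$. Hence

$$R^\circ(m)\le12d\ell/(Mm)\le const\cdot rM/m.$$

**The random source.** For each layer $t$, choose an independent uniform bijection $\sigma_t$ from the layer to $[b]$. Call $\sigma_t(i)$ the *pointer* of $i$, and choose $u^i$ uniformly in $\pi^{-1}(\sigma_t(i))$. The pointers define a path $i_1,\dots,i_\ell$ from the first class of layer 1. The target has $Z=\bigcup_t\Gamma_{i_t}(u^{i_t})$.

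Put $\theta=\kappa b\ell/(32m)$. Every class in the layers returns a uniform point of $X_i\setminus\Gamma_i(u^i)$ with probability $\theta$, and $o_i$ otherwise. The remaining classes return $o_i$.

Suppose that the walk of the output does not visit all of $i_1,\dots,i_\ell$. Then at some $i_t$ it stops or uses a wrong codeword. Either way it mislabels at least $\kappa$ of the $d$ informative points of that class, and its loss is at least $\theta/(20M)$. The next claim therefore gives

$$R_r^\circ(m)\ge\theta/(40M)\ge M^2/(2560m).$$

**Claim 2** *The output of a proper $r$-round algorithm visits all of $i_1,\dots,i_\ell$ with probability at most $1/2$.*

PROOF. Call a class *open* once it has returned more than $\kappa$ informative examples. In an extra round $r+1$, declare open all classes on the walk of the output. Let $Q_t$ be the final number of open classes in layer $t$. Then

$$\mathrm E\sum_tQ_t\le\theta m/\kappa+\ell\le b\ell/16.$$

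Let $\omega$ consist of:

- the learner's random bits;
- the coins deciding which answers are informative;
- the first $\kappa$ informative examples of each class;
- independent seeds that generate the later examples of a class from its pointer and its first $\kappa$ informative examples.

By Claim 1, $\omega$ is independent of the pointers. The classes opened in a round are determined by the *history*, by which we mean $\omega$ and the pointers of the classes opened earlier. Given the history, the $\sigma_t$ are therefore independent and uniform subject to the revealed values.

At the start of a round, call layer $t$ *hidden* if for some $s<t$ the class $i_s$ is not open and layer $s$ has fewer than $b/2$ open classes. Condition on the history, on the least such $s$, and on all bijections except $\sigma_s$. The event that $s$ is least depends only on the history and $\sigma_1,\dots,\sigma_{s-1}$. So $\sigma_s(i_s)$ is uniform on more than $b/2$ values, and $i_t$ is an injective function of it. Hence each class of a hidden layer $t$ equals $i_t$ with probability at most $2/b$.

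Call layer $t$ *exceptional* if $Q_t\ge b/2$, or if $i_t$ is opened in a round at whose start the layer is hidden. Each alternative has probability at most $2\mathrm EQ_t/b$. The expected number of exceptional layers is thus at most $\ell/4$.

Suppose that all of $i_1,\dots,i_\ell$ are opened. If $s<t$ are both unexceptional, then $i_s$ is opened in an earlier round than $i_t$. So at most $r+1=\ell/2$ layers are unexceptional. By Markov's inequality this has probability at most $1/2$. □

## B Proof of Theorem 2(b)

We hide the hard classes among easier ones by means of random subspaces of graded dimensions, as do Haghtalab et al. [2025]. Our grading is different. We also encrypt the subspaces with a key shared by the scheme of Shamir [1979], which costs the learner one more round and makes the exponent exact.

Put $s_1=M$, $k_0=32M^2$ and $k_1=1$. For $2\le t\le r$ put

$$s_t=8^{t-r}M^{1/2^{t-1}},\qquad k_t=\big\lceil2^{r-t+5}M^2/s_{t-1}\big\rceil.$$

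The hypothesis on $M$ gives $s_{t-1}\ge2s_t$, so $k_1\le\dots\le k_r$. Also $s_t^2\le8^{t-r+1}s_{t-1}$, which gives

$$s_t\sqrt{k_t}\le23\cdot2^{t-r}M\qquad(2\le t\le r).\tag{B.1}$$

**The class.** Let $\mathbb F$ be a large finite field and $N=k_r+1$. Let $\mathbb K$ be a finite field large enough for two purposes. The pairs $(j,z)\in[M]\times\mathbb F^N$ are identified with distinct nonzero elements of $\mathbb K$. Every list $\sigma=(\sigma_1,\dots,\sigma_M)$ of permutations of $\mathbb F^N$ has its own code in $\mathbb K$.

Region $j$ consists of $o_j$ and the set $\{j\}\times\mathbb F^N\times\mathbb K$. A target is specified by:

- a class $\rho$, called the *root*;
- a polynomial $\phi$ over $\mathbb K$ of degree at most $k_0$, with $\phi(0)$ coding a list $\sigma$;
- subspaces $V_1,\dots,V_M$ of $\mathbb F^N$ satisfying

$$\sum_j\sqrt{\dim V_j}\le1200M.\tag{B.2}$$

Write $x_j(v)=(j,\sigma_j(v),\phi(j,\sigma_j(v)))$. The target labels $x_j(v)$ by $\rho$ when $v\notin V_j$. It labels every other point of region $j$ by $j$.

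**An on-line algorithm.** The *default* classifier labels each point by its region. It errs only on points of class $\rho$ outside region $\rho$, which we call *foreign*. The algorithm has three phases. We show that stopping in each phase contributes at most $const\cdot M^2/m$ to $\mathrm E\sum_iL_i$, which gives $R(m)\le const\cdot M/m$.

First, draw $n=\lfloor m/(4M)\rfloor$ examples of each class. If none is foreign, output the default. If the foreign mass is $\beta$, this contributes $\beta(1-\beta)^n\le1/n$.

Otherwise $\rho$ is known, and we draw $n'=\lfloor m/4\rfloor$ new examples from it. If they contain at most $k_0$ distinct foreign points, output the default corrected on those points. By leave-one-out symmetry this contributes at most $(k_0+1)/(n'+1)$.

Otherwise interpolation recovers $\phi$ and $\sigma$. Put $\lambda=m/(5000M)$. For each $j\ne\rho$, draw new examples of class $j$ and maintain the span $\hat V_j$ of the vectors $v$ for which $x_j(v)$ has appeared. Stop at the first time $\tau$ with $\tau\ge\lambda\sqrt{1+\dim\hat V_j}$. By (B.2) this phase uses at most $1201M\lambda+M\le m/2$ queries. Output the classifier given by $\rho$, $\phi$ and the $\hat V_j$. It makes no errors on the root.

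Let $e_t$ be the error on class $j$ after $t$ examples, and let $d_t$ be the dimension of $\hat V_j$ at that time. Then $e_t$ is nonincreasing, and it is the probability that the next example raises the dimension. Since $\sum_{d<k}(1+d)^{-1/2}\le2\sqrt k$,

$$2\sqrt{\dim V_j}\ge\mathrm E\sum_{t<\tau}\frac{e_t}{\sqrt{1+d_t}}\ge\mathrm E\,\frac{\tau e_\tau}{\sqrt{1+d_\tau}}\ge\lambda\,\mathrm Ee_\tau.$$

The last phase therefore contributes at most $2400M/\lambda$, as required.

**The random source.** Choose $\rho$ and $\sigma$ uniformly, and choose $\phi$ uniformly subject to its value at $0$. Give the classes independent *levels* $\ell_j\in[r]$ with $\mathbf P(\ell_j\ge t)=s_t/M$. Let $V_j$ be a uniform subspace of dimension $k_{\ell_j}$, and let $\mathcal E$ be the event (B.2). By (B.1), the left side of (B.2) has mean at most $70M$ given $\ell_j=r$. Hence

$$\mathbf P(\mathcal E^c\mid\ell_j=r)\le1/16.\tag{B.3}$$

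For each $j$, prepare independent uniform vectors $v_{j,1},v_{j,2},\dots$ in $V_j$ and $u_{j,1},u_{j,2},\dots$ outside $V_j$. Put $\theta=M^2/m\le1/M$.

- A class $j\ne\rho$ returns the next point $x_j(v_{j,\cdot})$ with probability $\theta$, and $o_j$ otherwise.
- The root returns the next point $x_j(u_{j,\cdot})$ with probability $\theta$ for each $j\ne\rho$, and $o_\rho$ otherwise.

Below, $o(1)$ refers to $|\mathbb F|\to\infty$ with $M,m,r$ fixed, and is uniform over algorithms.

**Claim 3** *Given the levels and $\rho$, the following hold up to $o(1)$ in total variation.*

*(i) For $k\le\dim V_j$, the vectors $v_{j,1},\dots,v_{j,k},u_{j,1},\dots,u_{j,m+1}$ are independent and uniform in $\mathbb F^N$.*

*(ii) Any fixed collection of at most $k_0$ of the points $x_j(v_{j,a})$ and $x_j(u_{j,a})$ is independent, with each point uniform on its set $\{j\}\times\mathbb F^N\times\mathbb K$.*

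PROOF. For (i), the $v$'s are linearly independent with probability $1-o(1)$. Given this, they are by symmetry a uniform linearly independent tuple. Given $V_j$, each $u$ is within $1/|\mathbb F|$ of uniform.

For (ii), the vectors involved in each region are distinct with probability $1-o(1)$. Then $\sigma_j$ maps them to a uniform tuple of distinct vectors. Given $\phi(0)$, any $k_0$ values of $\phi$ at distinct nonzero arguments are independent and uniform. □

Fix an $r$-round algorithm. Let $Y$ be the number of informative examples in round 1. The first batch is independent of $\rho$, so

$$\mathrm EY\le\theta m+(m/M)M\theta=2M^2.$$

For $j\ne\rho$, let $Y_{j,t}$ be the number of informative examples of class $j$ in the first $t$ rounds, and put $Y_{\rho,t}=0$. Then $\sum_j\mathrm EY_{j,t}\le M^2$. Define

$$G_{j,1}=\{j\ne\rho,\ Y<k_0\},\qquad G_{j,t}=G_{j,t-1}\cap\{Y_{j,t}<k_t\},\qquad F_{j,t}=G_{j,t-1}\setminus G_{j,t}.$$

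The event $G_{j,1}$ is independent of the levels and fails with probability at most $1/M+1/16\le1/8$.

**Claim 4** *For $2\le t\le r$, $\ \mathbf P(F_{j,t}\mid\ell_j=r)=\mathbf P(F_{j,t}\mid\ell_j\ge t-1)+o(1)$.*

PROOF. The count $Y_{j,t}$ is determined by the answers in the first $t-1$ rounds, the root, the learner's bits, and the coins deciding which answers are informative.

For $t=2$, condition on the root, the bits and all the coins. On $G_{j,1}$ the first round shows a fixed collection of fewer than $k_0$ informative points. By Claim 3(ii), their law does not depend on the levels, up to $o(1)$.

For $t\ge3$, the event $G_{j,t-1}$ fails as soon as $k_{t-1}$ of the vectors $v_{j,\cdot}$ are used in the first $t-1$ rounds. So $F_{j,t}$ is determined by $v_{j,1},\dots,v_{j,k_{t-1}}$, by $u_{j,1},\dots,u_{j,m}$, and by variables independent of these and of $\ell_j$. Claim 3(i) applies at every level $\ell_j\ge t-1$. □

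By Claim 4 and Markov's inequality,

$$\frac1M\sum_j\sum_{t=2}^r\mathbf P(F_{j,t}\mid\ell_j=r)\le\sum_{t=2}^r\frac{M^2}{s_{t-1}k_t}+o(1)\le\frac1{16}+o(1).$$

Combining this with (B.3) and the bound for $G_{j,1}$,

$$\frac1M\sum_j\mathbf P(G_{j,r}\cap\mathcal E\mid\ell_j=r)\ge\frac34-o(1).\tag{B.4}$$

Fix levels with $\ell_j=r$, and let $c$ be the output. Take $u=u_{j,m+1}$. Take $v=v_{j,k_r}$ if $r\ge2$ and $v=v_{j,m+1}$ if $r=1$. On $G_{j,r}$ neither vector has been used, so they serve as independent test vectors.

By Claim 3(i) if $r\ge2$, and by Claim 3(ii) if $r=1$, exchanging $x_j(v)$ for $x_j(u)$ changes the joint law of the test point, $c$ and $\rho$ on $G_{j,r}$ by $o(1)$. No point can receive both labels $j$ and $\rho$. So, given the levels,

$$\mathbf P\big(G_{j,r},\,c(x_j(v))\ne j\big)+\mathbf P\big(G_{j,r},\,c(x_j(u))\ne\rho\big)\ge\mathbf P(G_{j,r})-o(1).$$

Each of these two kinds of error has weight $\theta/M$ in the loss, and $\mathcal E$ depends only on the levels. Summing over $j$ and using (B.4),

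$$\mathrm E\big[L(c)1_{\mathcal E}\big]\ge\frac34\cdot\frac{\theta s_r}M-o(1)=\frac34\,M^{1/2^{r-1}}\frac Mm-o(1).$$

On $\mathcal E$ the target lies in $\mathcal H$. Taking $\mathbb F$ large completes the proof. □

## C Proof of Theorem 3(b)

**The class.** Let $S$ be the largest integer with $4^S<M$. Let $\mathbb K$ be a finite field in which every subset of $[4^S]$ has its own code. The domain consists of the points $o_i$ and the set $\mathbb K^{S+1}$. A target is specified by:

- a chain $[4^S]=J_0\supseteq J_1\supseteq\dots\supseteq J_S$ with $|J_s|\le2^{2S-s+1}$;
- polynomials $\phi_s$ of degree less than $2^s$, with $\phi_s(0)$ coding $J_s$, for $1\le s\le S$;
- distinct nonzero elements $\alpha_i\in\mathbb K$ for $i\in J_S$.

It gives the label $i$ to the *hidden point* $x_i=(\alpha_i,\phi_1(\alpha_i),\dots,\phi_S(\alpha_i))$, and the label $M$ to the rest of $\mathbb K^{S+1}$.

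When $K$ distinct hidden points have been seen, define the *stage* as the largest $s\le S$ with $2^s\le\max\{K,1\}$. At stage $s$ the set $J_s$ can be computed by interpolation.

**An on-line algorithm.** At stage $s$, query a uniform class of $J_s$. If $J_s$ is empty there is nothing to learn. In the output, label the hidden points found correctly and the rest of $\mathbb K^{S+1}$ by $M$.

The loss $e_t$ after $t$ queries is nonincreasing, and the next query finds a new hidden point with probability $Me_t/|J_s|$. Give each discovery the reward $|J_s|/M\le2^{1-s}$. The expected reward of the next query is then $e_t$. At most $2^{s+1}$ discoveries occur at stage $s$, so the total reward is at most $4(S+1)$. Hence $\mathrm Ee_m\le4(S+1)/m$.

**The random source.** Form $J_s$ by keeping each element of $J_{s-1}$ independently with probability $1/2$. Choose the $\phi_s$ and $\alpha_i$ uniformly subject to the conditions above. By Chebyshev's inequality, the size constraints fail with probability at most $2^{1-S}$. Put

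$$b=r(M^{1/(3r)}-1)\le M^{1/3},\qquad\theta=2^Sb/m\le1.$$

A class $i\in J_S$ returns $x_i$ with probability $\theta$. In every other case a query to class $i$ returns $o_i$.

Consider the start of a round, with $K$ points found and stage $s$. Condition on the past and on $J_1,\dots,J_s$. For $s'>s$, fewer than $2^{s'}$ values of $\phi_{s'}$ have been seen, and they carry no information about $J_{s'}$. The likelihood of the past therefore factors over the classes. A class that has returned only $o_i$, in $N_i$ queries, contributes $(1-\theta)^{N_i}$ if it lies in $J_S$ and $1$ otherwise. Such a class thus lies in $J_S$ with conditional probability at most $2^{s-S}\le(K+1)2^{-S}$.

It follows that a round of $m_t$ queries multiplies $K+1$ by at most $1+bm_t/m$ in conditional expectation. So $K+1$, divided by the product of these factors so far, is a supermartingale. The product never exceeds $(1+b/r)^r=M^{1/3}$. Hence at most $M^{1/3}$ hidden points are found on average.

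Given the run, the chain and the polynomials, the unfound hidden points all have the same distribution. They have different labels, so on average at most one of them is classified correctly. Also $\mathrm E|J_S|=2^S$. By the Cauchy–Schwarz inequality, chains violating the size constraints contribute at most $2^{1+S/2}$ to this mean.

The expected number of misclassified hidden points, counted only when the target lies in $\mathcal H$, is therefore at least

$$2^S-M^{1/3}-1-2^{1+S/2}\ge2^{S-1}$$

for large $M$. Each costs $\theta/M$, and $4^S\ge M/4$. Hence $R_r(m)\ge b/(8m)$. □
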